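# Deconvolution of Piecewise Smooth Signals: Minimax Rates and the Limits of Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wavelet footprints treat the coefficients generated by a discontinuity as one object, and this has been observed to improve deconvolution. We determine how large such an improvement can be in the worst case. We consider signals on $[0,1]$ whose pieces are bounded in the Lipschitz-$\alpha$ norm, with at most $K$ discontinuities in any window of a fixed length. They are blurred by a known filter of order $\nu>0$ and observed in white Gaussian noise of level $\sigma$. When $\nu+1/2$ is not an integer, we find the minimax mean square error up to constant factors as $\sigma\to0$. The main lower bound comes from cascades of polynomial pieces of increasing length and degree. For very smooth signals and filters, the exponent of $\sigma$ approaches $4^{1-K}$, whereas clusters of steps suggest $1/(2K-1)$. For the box filter and $\alpha\ge1$, scalar wavelet thresholding can be beaten by a power of $\sigma$ if $K=1$, by a logarithmic factor if $K=2$, and by at most a constant if $K\ge3$.

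**Index Terms**—Deconvolution, discontinuities, footprints, minimax risk, wavelets.

## I. INTRODUCTION

Restoring a blurred signal is hardest near its discontinuities. Wavelet methods [2] adapt to these points, but they estimate each coefficient on its own. Dragotti and Vetterli [1] proposed to use the dependency of the coefficients across scales. They split a piecewise smooth signal into a piecewise polynomial and a regular residual, deconvolve the first part with footprints, and apply a linear filter to what remains. Their experiments with a box filter show a clear gain, but they give no risk bound. It is natural to ask how far this method, or any other, can go.

For one jump, the optimal accuracy of the location was studied by Neumann [3] and by Goldenshluger *et al.* [4], [5]. Our exponent for $K=1$ agrees with the one found in [4] for a related class, and we do not claim it as new. Several jumps are treated in [6] and [7], for a fixed parametric signal as the noise vanishes. Algebraic reconstruction of piecewise smooth functions [8] assumes separated jumps. Colliding singularities are well understood for point masses, where moment matching produces the exponent $2K-1$ in both mixtures [9] and super-resolution [10]. To our knowledge, the minimax rate for piecewise smooth signals with colliding discontinuities has not been determined.

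In this paper, we find this rate for filters of finite order $\nu>0$ with $\nu+1/2\notin\mathbb Z$. The point-mass exponent turns out to be wrong in general. Jumps of the derivatives, placed at successively larger distances from a cluster, can cancel its footprint scale after scale. We construct these cascades and prove that they are the worst configurations.

The paper is organized as follows. Section II gives the model, the intuition, and the main theorem. Section III contains the lower bounds, and Section IV an estimator that attains them. Section V compares the result with scalar thresholding. We conclude in Section VI.

## II. CLOSE DISCONTINUITIES ACROSS SCALES

### A. Preliminaries

Fix $\alpha>0$, $\Delta\in(0,1]$, and an integer $K\ge1$. Put $m=\lceil\alpha\rceil$. The class $\mathcal F_K$ consists of the functions $f$ on $\mathbb R$ that vanish outside $[0,1]$ and have a set of knots $B_f\subset[0,1]$ with two properties.

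- Every closed interval of length $\Delta$ contains at most $K$ knots.
- On each component of $\mathbb R\setminus B_f$, we have $|f^{(k)}|\le1$ for $k<m$, and $|f^{(m-1)}(t)-f^{(m-1)}(t')|\le|t-t'|^{\alpha-m+1}$.

Thus $K=1$ describes separated discontinuities, and $\Delta=1$ describes at most $K$ discontinuities in all.

We work in continuous time, without periodization. We observe
$$dY(t)=(h*f)(t)\,dt+\sigma\,dW(t),\qquad t\in\mathbb R,$$
where $dW$ is white Gaussian noise, and we study
$$\mathcal R_K(\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F_K}\mathbb E\|\hat f-f\|^2 .$$
Here $\|\cdot\|$ is the $L^2$ norm. We write $\|u\|_a^2=\int|\hat u(\xi)|^2(1+\xi^2)^a\,d\xi$ for the Sobolev norms. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $\alpha,\Delta,K,h$. We assume that the filter has *order* $\nu>0$, meaning that
$$\|h*u\|\asymp\|u\|_{-\nu}\quad\text{for all }u\in L^2\text{ supported in }[0,1].\tag{1}$$

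Condition (1) holds if $|\hat h(\xi)|\asymp(1+|\xi|)^{-\nu}$. It also holds with $\nu=1$ for the box $h=1_{[0,b]}$. The upper bound is clear. For the lower bound, $N$ translates of $(h*u)'=u-u(\cdot-b)$ sum to $u-u(\cdot-Nb)$, and a smooth cutoff recovers $u$ once $Nb>2$.

Throughout, we put
$$s=\nu+\tfrac12,\qquad w=\sigma^{1/(\alpha+s)},\qquad \mu_k(\Lambda)=\langle\Lambda,t^k\rangle .$$

### B. Cascades

We begin informally. Within a cluster, the difference of two signals has $2K$ knots and $2K-1$ pieces. A smooth filter sees mainly its first nonzero moment.

*1) Piecewise Constant Clusters:* Take $K=2$. Three constant pieces of length $\varepsilon$ and height of order one can have two vanishing moments. Their energy is of order $\varepsilon$, and the surviving moment is of order $\varepsilon^3$.

*2) Piecewise Polynomial Clusters:* Keep two of these pieces, forming a dipole with moment $\varepsilon^2$. Replace the third by a linear piece of bounded slope and length $L=\varepsilon^{2/3}$. Its first moment has order $L^3=\varepsilon^2$, so it can cancel the dipole. Three moments can now vanish, and the surviving one has order $L^5=\varepsilon^{10/3}$. The energy is still of order $\varepsilon$.

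The next definition iterates this step. The $i$th piece has degree $d_i$, length $\varepsilon^{x_i}$, and height $\varepsilon^{d_ix_i}$.

*Definition 1:* A *cascade of length* $n\ge1$ is a list of integers $0\le d_1\le\dots\le d_{n-1}<\alpha$, followed by $d_n=\alpha$. Put $q_0=M_0=1/2$ and, for $i\ge1$,
$$q_i=\sum_{j=1}^i(d_j+1),\qquad x_i=\frac{M_{i-1}}{q_{i-1}+d_i},\qquad M_i=(q_i+d_i)x_i .$$
Maximizing over the finitely many cascades of length $n$, define
$$\kappa_n=\max_d\ \min_{1\le i\le n}(s+d_i)x_i .\tag{2}$$

Notice that $x_1=1/(2d_1+1)$, $M_1=1$, and
$$(q_i+d_i)x_i=(q_i+d_{i+1})x_{i+1}.\tag{3}$$
In particular, $1\ge x_1\ge\dots\ge x_n>0$.

*Proposition 1:* The following statements hold.

1. $\kappa_n\le s$, with equality if and only if $n-1\ge s$.
2. $\kappa_n\le\kappa_{n+1}$, strictly if $\kappa_n<s$.
3. For $n\ge2$, the maximum in (2) is attained with $d_1=0$. Moreover, $\kappa_n\to2^{n-2}$ when $s\to\infty$ and $\alpha/s\to\infty$.

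*Proof:* See Appendix A. ∎

*Theorem 1:* Assume (1) with $\nu>0$ and $s\notin\mathbb Z$. Then, as $\sigma\to0$,
$$\mathcal R_K(\sigma)\asymp\sigma^{2\alpha/(\alpha+s)}+
\begin{cases}
\sigma^{1/\kappa_{2K}},&K-1<s,\\[2pt]
\big(\sigma^2\log\frac1\sigma\big)^{1/(2s)},&K-1>s.
\end{cases}$$

The first term equals $w^{2\alpha}$ and is the classical rate for smooth signals. The next two sections prove the theorem.

## III. LOWER BOUNDS

We use the lemmas of Le Cam, Fano, and Assouad [11, Ch. 2]. The Kullback–Leibler divergence between the laws of $Y$ under $f$ and $g$ is $\|h*(f-g)\|^2/(2\sigma^2)$.

### A. Two Signals That Differ by a Cascade

*Theorem 2:* Assume (1) with $s\notin\mathbb Z$. For every small $\varepsilon>0$, there are $f,g\in\mathcal F_K$ with
$$\|f-g\|^2\gtrsim\varepsilon,\qquad\|h*(f-g)\|\lesssim\varepsilon^{\kappa_{2K}} .$$

*Proof:* See Appendix B. ∎

For $\varepsilon=\sigma^{1/\kappa_{2K}}$, the divergence is bounded. Le Cam's lemma gives $\mathcal R_K\gtrsim\sigma^{1/\kappa_{2K}}$.

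### B. A Cluster at an Unknown Location

Let $K-1>s$, and set
$$v=\sum_{j=0}^{K-2}(-1)^j\binom{K-2}{j}1_{[j,j+1)} .$$
This function has $K$ knots, and $|\hat v(\xi)|\lesssim\min(|\xi|^{K-2},|\xi|^{-1})$. Hence $\int|\hat v|^2|\xi|^{-2\nu}d\xi<\infty$, and $\|v(\cdot/\varepsilon)\|_{-\nu}^2\lesssim\varepsilon^{2s}$.

The class contains on the order of $1/\varepsilon$ disjoint translates of a fixed multiple of $v(\cdot/\varepsilon)$. Their squared distances have order $\varepsilon$. Taking $\varepsilon^{2s}=c\,\sigma^2\log(1/\sigma)$ with $c$ small, Fano's lemma gives $\mathcal R_K\gtrsim\varepsilon$.

### C. The Regular Part

Take on the order of $1/w$ disjoint smooth bumps of width $w$ and height $cw^\alpha$, each with more than $\nu$ vanishing moments. All their signed sums lie in $\mathcal F_K$. Each blurred bump has norm $\lesssim w^{\alpha+s}=\sigma$, so Assouad's lemma gives $\mathcal R_K\gtrsim w^{2\alpha}$. This completes the lower bound in Theorem 1.

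## IV. ESTIMATION ALGORITHM

### A. Every Cluster Leaves a Footprint

Put $R=2Km$. Choose $\chi\in C_c^\infty(-3,3)$ equal to one on $[-2,2]$, and define
$$\psi^k=(t^k\chi)^{(m)},\qquad\psi^k_{\ell,z}(t)=\ell^{-1}\psi^k\big((t-z)/\ell\big),\qquad0\le k<R .$$
The scale $\ell\le1$ is dyadic, and $z\in\ell\mathbb Z\cap[-1,2]$.

Choose also $\Theta\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Write $\Theta_\ell=\ell^{-1}\Theta(\cdot/\ell)$.

Let $X$ be the finite set of all the numbers $x_i$ of all cascades of length at most $2K$. Let $\eta$ be the least positive value of $s-q$ for $q\in\{1/2,1,2,\dots\}$. The following is a converse to Theorem 2.

*Theorem 3:* There is a constant $C\ge1$ with the following property. Let $f,g\in\mathcal F_K$, $u=f-g$, and $0<w<1$. Suppose that
$$E:=\|u-\Theta_w*u\|^2\ge Cw^{2\alpha}.$$
Then there are $k$, $\ell\le\Delta/4$, $z$, an exponent $x\in X$, and $n\in\{1,\dots,2K\}$ such that at least $n$ points of $B_f\cup B_g$ lie within $2\ell$ of $z$, and
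$$\ell\ge E^x/C,\qquad\ell^s|\langle u,\psi^k_{\ell,z}\rangle|\ge C^{-1}E^{\kappa_n}(\ell/E^x)^\eta .\tag{4}$$

*Proof:* See Appendix C. ∎

### B. Two-Step Deconvolution

By (1), the functional $h*u\mapsto\langle u,\varphi\rangle$ has norm $\lesssim\|\varphi\|_\nu$. Integrating its Riesz representative against $dY$ gives an unbiased Gaussian estimate $Y[\varphi]$ of $\langle f,\varphi\rangle$. Its standard deviation is $\lesssim\sigma\|\varphi\|_\nu$, which is $\lesssim\sigma\ell^{-s}$ for $\varphi=\psi^k_{\ell,z}$.

Our estimator follows the two-step plan of [1, Algorithm V.4]. The first step is a multiscale fit with scale-dependent thresholds, in the spirit of [12]. Our thresholds also depend on the distance to the knots of the candidate. With $\varepsilon=\sigma^{1/\kappa_{2K}}$, put
$$\lambda_g(\ell,z)^2=1+\min_{x\in X}\Big|\log\frac{\ell}{\varepsilon^x}\Big|+\log\Big(1+\frac{\operatorname{dist}(z,B_g\cup\{0\})}{\ell}\Big).$$

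*Algorithm IV.1 (Cluster-Adaptive Deconvolution):*

1. Choose $g\in\mathcal F_K$, with its knot set, to minimize within an additive error of one
$$Z(g)=\max_{k,\ z,\ \sigma^2\le\ell\le1}\frac{|Y[\psi^k_{\ell,z}]-\langle g,\psi^k_{\ell,z}\rangle|}{\sigma\ell^{-s}\lambda_g(\ell,z)} .$$
2. Filter the residual linearly. For $t\in[0,1]$, set
$$\hat f(t)=g(t)+Y[\Theta_w(t-\cdot)]-(\Theta_w*g)(t),$$
and set $\hat f=0$ elsewhere.

Only finitely many numbers attached to $g$ enter $Z(g)$. Hence $g$ can be chosen measurably from a countable subfamily.

### C. Performance

Let $f$ be the true signal, and put $Z=Z(f)+1$. Summing first over $z$ and then over $\ell$ shows that $\sum e^{-2\lambda_f^2}\lesssim1$. Since $\lambda_f\ge1$, a union bound gives $\mathbb P(Z>t)\lesssim e^{-ct^2}$. Every moment of $Z$ is therefore bounded uniformly in $f$ and $\sigma$.

The difference $u=f-g$ satisfies
$$\ell^s|\langle u,\psi^k_{\ell,z}\rangle|\le Z\sigma(\lambda_f+\lambda_g),\qquad\sigma^2\le\ell\le1.\tag{5}$$
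On $[0,1]$, the error $f-\hat f$ equals $u-\Theta_w*u$ plus noise of variance $\lesssim\sigma^2w^{-2s}=w^{2\alpha}$. It remains to bound $E$.

We may assume that $E\ge Cw^{2\alpha}$ and apply Theorem 3. Its scale satisfies $\ell\gtrsim w^{2\alpha}$, so (5) applies for small $\sigma$. Also, $E\lesssim1$. There are two cases.

*Case $n\le K$.* All thresholds are $\lesssim\sqrt{\log(1/\sigma)}$. Hence (4), (5), and $\kappa_n\le\kappa_K$ give
$$E^{\kappa_K}\lesssim Z\sigma\sqrt{\log(1/\sigma)}.$$

*Case $n>K$.* Both $f$ and $g$ have a knot within $2\ell$ of $z$. Therefore
$$\lambda_f^2+\lambda_g^2\lesssim\big(1+|\log(\ell/E^x)|\big)\big(1+|\log(E/\varepsilon)|\big).$$
The first factor is absorbed by the power $(\ell/E^x)^\eta$ in (4). We obtain
$$(E/\varepsilon)^{\kappa_{2K}}\lesssim Z\big(1+|\log(E/\varepsilon)|\big)^{1/2},$$
and thus $E\lesssim Z^{2/\kappa_{2K}}\varepsilon$.

Taking expectations gives
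$$\mathcal R_K\lesssim w^{2\alpha}+\sigma^{1/\kappa_{2K}}+\big(\sigma^2\log\tfrac1\sigma\big)^{1/(2\kappa_K)} .\tag{6}$$
If $K-1<s$, Proposition 1 gives $\kappa_K<\kappa_{2K}$, so the last term is negligible. If $K-1>s$, then $\kappa_K=\kappa_{2K}=s$. This proves Theorem 1. ∎

## V. APPLICATIONS

### A. Comparison With Scalar Thresholding

Fix a compactly supported orthonormal wavelet basis $\{\phi_a\}$ with coarsest level $j=0$. Let its smoothness and its number of vanishing moments exceed $\alpha+\nu+1$. A *scalar rule* is an estimator $\sum_a\delta_a(Y[\phi_a])\phi_a$ with arbitrary measurable functions $\delta_a$. This includes wavelet–vaguelette thresholding [2], but not methods that first regularize the inverse filter.

*Proposition 2:* Under (1), for every $K\ge1$, the least worst-case risk of a scalar rule on $\mathcal F_K$ has order
$$w^{2\alpha}+\big(\sigma^2\log\tfrac1\sigma\big)^{1/(2s)} .$$

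*Proof:* The upper bound is the usual one [2]. Keep the levels with $2^j\le1/w$, and discard those with $2^j>\sigma^{-2}$. Soft-threshold the others at $T_j=C\sigma2^{j\nu}\sqrt{\log(1/\sigma)}$. For large $C$, a coefficient $\theta$ contributes $O(\min(\theta^2,T_j^2))$, plus terms with negligible sum. The retained levels and the wavelets that meet no knot contribute $O(w^{2\alpha})$. Each level has $O(1)$ other coefficients, with $\theta^2\lesssim2^{-j}$. Summing $\min(2^{-j},T_j^2)$ gives the second term.

For the lower bound, Section III-C supplies the first term. For the second, we use the change-of-measure argument of [13]. Let $f=f_0\,1_{[T,\infty)}$, where $T$ is uniform on $[1/4,3/4]$ and $f_0$ is a small smooth function equal to a nonzero constant there. Choose $N=2^j$ with $N^{-2s}\asymp c\,\sigma^2\log(1/\sigma)$.

Consider a wavelet of level $j$ supported in $[1/4,3/4]$. Its coefficient $\theta$ is zero with probability $1-O(1/N)$, and has order $N^{-1/2}$ with probability $\gtrsim1/N$. By unbiasedness, $Y[\phi_a]$ has standard deviation
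$$\sigma_a\ge\sigma/\|h*\phi_a\|\gtrsim\sigma N^\nu .$$
Hence $\theta^2/\sigma_a^2\le\frac12\log N$ for small $c$.

If $\mathbb E_0\delta_a^2\ge N^{-2}$, the average risk of this coefficient is $\gtrsim N^{-2}$. Otherwise, Cauchy–Schwarz gives
$$|\mathbb E_\theta\delta_a|\le N^{-1}e^{\theta^2/(2\sigma_a^2)}\le N^{-3/4},$$
and the bias gives the same bound. Summing over the order of $N$ such wavelets gives risk $\gtrsim1/N$. ∎

Consequently, under the assumptions of Theorem 1, no estimator improves the order of scalar thresholding once $K>\nu+3/2$.

### B. The Box Filter

For the filter used in the experiments of [1], we have $s=3/2$, $\kappa_2=(2\alpha+3)/(2\alpha+2)$, and $\kappa_4=3/2$. Table I follows.

**TABLE I. Worst-case error for the box filter, $\alpha\ge1$**

| Discontinuities per window | Best estimator | Best scalar rule |
|---|---|---|
| $K=1$ | $\sigma^{(2\alpha+2)/(2\alpha+3)}$ | $(\sigma^2\log\frac1\sigma)^{1/3}$ |
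| $K=2$ | $\sigma^{2/3}$ | $(\sigma^2\log\frac1\sigma)^{1/3}$ |
| $K\ge3$ | $(\sigma^2\log\frac1\sigma)^{1/3}$ | $(\sigma^2\log\frac1\sigma)^{1/3}$ |

### C. Smoother Filters

Clusters of steps correspond to $d_1=\dots=d_{2K-1}=0$. Their value in (2) is
$$\min\Big(s,\ \frac{(2K-1)(s+\alpha)}{2K-1+\alpha}\Big).$$
They need not be the worst case. For $K=2$, $\nu=4$, and $\alpha=7$, they give $69/20$, while the cascade $(0,0,1,7)$ gives the larger value $115/33$.

The gap can be exponential in $K$. When $s\to\infty$ and $\alpha/s\to\infty$, steps give $2K-1$, whereas $\kappa_{2K}\to4^{K-1}$. The exponent of $\sigma$ in Theorem 1 then tends to $4^{1-K}$.

## VI. CONCLUSIONS

We have determined the minimax rate for deconvolving piecewise Lipschitz signals under filters of order $\nu>0$ with $\nu+1/2\notin\mathbb Z$. The gain available from dependencies across scales is governed by the number of discontinuities that may collide, and it disappears when $K>\nu+3/2$. These are worst-case statements, so they leave room for gains on particular signals, such as those reported in [1].

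Two questions remain. When $s$ is an integer, (6) still holds, but (10) below can lose a logarithm, so our arguments give the rate only up to logarithmic factors. Also, we make no claim that Algorithm IV.1 can be computed efficiently.

## APPENDIX A

### A. Proof of Proposition 1

The first term in (2) is $(s+d_1)/(2d_1+1)$. It is at most $s$, strictly so if $d_1>0$. In particular, $\kappa_1=(s+\alpha)/(2\alpha+1)<s$.

Let $n\ge2$. We have $M_1=1$ and
$$\frac{M_i}{M_{i-1}}=1+\frac{d_i+1}{q_{i-1}+d_i}\le2,\qquad i\ge2.\tag{7}$$
Replacing $d_1$ by zero increases no $q_i$, so it decreases no $M_i$ or $x_i$. It also makes the first term in (2) equal to $s$. We may therefore take $d_1=0$. All terms with $d_i=0$ then equal $s$.

At the first index with $d_i>0$, the term is $(s+d_i)(i-1)/(i-1+d_i)$. This is at least $s$ exactly when $i-1\ge s$. Since $i\le n$, and $i=n$ is allowed, statement 1) follows.

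Now insert another zero at the start of an optimal cascade. The ratios $(q_i+d_i)/(q_i+d_{i+1})$ in (3) become $(q_i+1+d_i)/(q_i+1+d_{i+1})$. Hence every term with $d_i>0$ increases strictly, and the other terms equal $s$. This proves 2) for $n\ge2$. For $n=1$, use $\kappa_2=\min(s,(s+\alpha)/(1+\alpha))>\kappa_1$.

Finally, (7) bounds the last term in (2) by $2^{n-2}(1+s/\alpha)$. Conversely, fix rapidly increasing degrees for which $M_{n-1}$ is close to $2^{n-2}$. In the stated limit, the last term tends to $M_{n-1}$ and the others tend to infinity. ∎

### B. A Moment Lemma

For a finite combination of Dirac masses and their derivatives, the *multiplicity* at a point is one plus the highest order of derivative there. The next lemma is a form of the classical interpolation argument behind annihilating filters [14].

*Lemma 1:* Let $\Lambda$ be supported in $[-B,B]$. Suppose that it is either such a combination with total multiplicity at most $Q$, or an integrable function with fewer than $Q$ sign changes. Then
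$$|\langle\Lambda,\varphi\rangle|\le C_{B,Q}\,\|\varphi\|_{C^Q[-B,B]}\max_{k<Q}|\mu_k(\Lambda)| .$$

*Proof:* In the first case, replace $\varphi$ by its Hermite interpolant at the nodes of $\Lambda$. It has degree less than $Q$. By Newton's formula, its coefficients are bounded in terms of $\|\varphi\|_{C^Q}$, however close the nodes are.

In the second case, let $\omega$ be the monic polynomial whose zeros are the sign changes. Interpolation at these zeros gives $\varphi=\pi+\omega\varphi_1$. Here $\deg\pi<Q$, and both $\sup|\varphi_1|$ and the coefficients of $\pi$ are $\lesssim\|\varphi\|_{C^Q}$. Finally, $\int|\omega\Lambda|=|\int\omega\Lambda|$ and $\deg\omega<Q$. ∎

## APPENDIX B

### A. Proof of Theorem 2

*1) Construction:* Take an optimal cascade of length $2K$ with $d_1=0$. Group $d_1,\dots,d_{2K-1}$ into their distinct values $0=e_1<\dots<e_J$, with multiplicities $n_1,\dots,n_J$. By (3), $x_i$ is constant on each group. Let $L_b=\varepsilon^{x_i}$ on group $b$, and put
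$$Q_b=\sum_{a\le b}n_a(e_a+1),\qquad e_{J+1}=\alpha,\qquad L_{J+1}=\varepsilon^{x_{2K}} .$$
Then $L_1=\varepsilon$, each ratio $L_b/L_{b+1}$ tends to zero with $\varepsilon$, and
$$L_b^{Q_b+e_b}=L_{b+1}^{Q_b+e_{b+1}} .\tag{8}$$

Starting at the origin, place consecutively $n_1$ intervals of length $L_1$, then $n_2$ intervals of length $L_2$, and so on through group $J$. Consider the functions that are polynomials of degree at most $e_b$ on each interval of group $b$, and zero elsewhere. They form a space of dimension $Q_J$. Choose a nonzero member $u$ with $\mu_k(u)=0$ for $k<Q_J-1$.

Let $U_b$ be the part of $u$ on the first $b$ groups. It has fewer than $Q_b$ sign changes. By Lemma 1, $\mu_{Q_J-1}(u)\ne0$. Normalize this moment to $L_J^{Q_J+e_J}$.

*2) Sizes of the Pieces:* We prove by downward induction on $b$ that
$$|\mu_k(U_b)|\lesssim L_{b+1}^{e_{b+1}+k+1}\quad(k<Q_b),\qquad\text{with }\asymp\text{ for }k=Q_b-1.\tag{9}$$
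For $b=J$, this follows from (8).

Assume (9) for $b$, and put $V(\tau)=L_b^{-e_b}U_b(L_b\tau)$. By (8), $\mu_k(V)\to0$ for $k<Q_b-1$, while $|\mu_{Q_b-1}(V)|\asymp1$. Apply Lemma 1 with test functions supported inside the unit intervals of group $b$. It shows that the polynomials of $V$ on these intervals are bounded. Thus $|u|\lesssim L_b^{e_b}$ on group $b$.

If $b>1$, it follows that the rest of $V$, namely $V_0(\tau)=L_b^{-e_b}U_{b-1}(L_b\tau)$, has bounded moments. This is the upper bound in (9) for $b-1$. The support of $V_0$ has length $O(\theta)$, where $\theta=L_{b-1}/L_b\to0$. Lemma 1, rescaled to this length, gives
$$|\mu_k(V_0)|\lesssim\theta^{k-Q_{b-1}+1}\to0,\qquad k\ge Q_{b-1}.$$

Suppose that also $\mu_{Q_{b-1}-1}(V_0)\to0$ along a subsequence. Along a further subsequence, the moments of $V$ converge to those of a compactly supported distribution $v$. It is the sum of a term of multiplicity at most $Q_{b-1}-1$ at zero and a piecewise polynomial of degree at most $e_b$ with knots $0,\dots,n_b$. Hence $v^{(e_b+1)}$ has total multiplicity at most
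$$Q_{b-1}-1+(n_b+1)(e_b+1)=Q_b+e_b .$$
Its first $Q_b+e_b$ moments vanish, so Lemma 1 makes it zero. Then $v=0$, which contradicts $|\mu_{Q_b-1}(V)|\asymp1$. This completes the induction.

For $b=1$, the function $V$ has bounded support and a moment of order one. Hence the energy of $u$ on the first group is $\gtrsim\varepsilon$.

*3) The Blurred Norm:* Write $L=L_{J+1}$, and fix an integer $N>s$. By (9) and Lemma 1, $|\mu_k(u)|\lesssim L^{\alpha+k+1}$ for $k<N$. We can match these moments by a function $r=L^\alpha r_0(\cdot/L)$, where $r_0$ is bounded in a fixed finite-dimensional subspace of $C_c^\infty(0,1)$.

Define the continuous nonincreasing function
$$a(\ell)=\begin{cases}
1,&\ell\le L_1,\\
L_b^{e_b}(L_b/\ell)^{Q_b},&L_b\le\ell\le L_{b+1},\\
L^\alpha(L/\ell)^{N+1},&\ell\ge L.
\end{cases}$$
We claim that $|\widehat{u-r}(\xi)|\lesssim\ell\,a(\ell)$ for $\ell=1/|\xi|$.

- For $\ell\le L_1$, this holds because $u-r$ has bounded total variation.
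- For $L_b\le\ell\le L_{b+1}$, Lemma 1 and (9) give $|\hat U_b(\xi)|\lesssim\max_{k<Q_b}\ell^{-k}|\mu_k(U_b)|\lesssim\ell\,a(\ell)$. The remainder $u-r-U_b$ has total variation $\lesssim a(L_{b+1})\le a(\ell)$.
- For $\ell\ge L$, subtract from $e^{-i\xi t}$ its Taylor polynomial of degree $N-1$. In the variable $t/L$, the remainder has $C^{Q_J}$ norm $\lesssim(L/\ell)^N$ on bounded intervals. Apply Lemma 1 to $u$, and estimate $r$ directly.

Since $s$ differs from every $Q_b$, the following integral is controlled by the values of its integrand at the corners of $a$:
$$\|u-r\|_{-\nu}^2\lesssim\int_0^\infty a(\ell)^2\ell^{2s}\,\frac{d\ell}{\ell}\lesssim\max_{b\le J+1}L_b^{2(s+e_b)}=\varepsilon^{2\kappa_{2K}} .\tag{10}$$

*4) The Two Signals:* Translate the construction to $t=1/2$. A piece of $u$ in group $b$ has length $L_b$, degree at most $e_b$, and height $O(L_b^{e_b})$. Its derivatives are therefore bounded. We can write $u=\sum_{j=1}^{2K}\pi_j1_{[t_j,\infty)}$, where the polynomials $\pi_j$ have bounded coefficients.

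Choose $\chi_0\in C_c^\infty(0,1)$ equal to one near $1/2$, and set
$$f=c\,\chi_0\sum_{j=1}^{K}\pi_j1_{[t_j,\infty)},\qquad g=f-c(u-r).$$
The knots of $f$ are $t_1,\dots,t_K$, and those of $g$ are $t_{K+1},\dots,t_{2K}$. The function $r$ has bounded Lipschitz-$\alpha$ norm. Thus $f,g\in\mathcal F_K$ for a small fixed $c$.

Since $\sup|r|\to0$, the first group gives $\|f-g\|^2\gtrsim\varepsilon$. The other bound follows from (1) and (10). ∎

## APPENDIX C

### A. Proof of Theorem 3

If the theorem fails, there is a sequence of counterexamples with $C\to\infty$. We show that the conclusion holds along a subsequence with a fixed constant, which is a contradiction. Asymptotic notation refers to this sequence, and $a\ll b$ means $a/b\to0$. We pass to subsequences freely, so that all ratios considered converge in $[0,\infty]$. Since $w^{2\alpha}\ll E\lesssim1$, we have $w\to0$.

Call the points of $B_f\cup B_g$ knots. As in [1, Theorem 1], write $u=p+r$ with
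$$p(t)=\sum_j\sum_{k<m}c_{jk}\frac{(t-t_j)_+^k}{k!},$$
where $c_{jk}$ is the jump of $u^{(k)}$ at $t_j$. Then $|c_{jk}|\le4$. The number of knots is bounded, so $r^{(m-1)}$ is Hölder of exponent $\alpha-m+1$ on $\mathbb R$ with a bounded constant.

For a base knot $t_0$, a set $S$ of knots, and a scale $\ell$, put
$$\Lambda_{S,\ell}=\sum_{t_j\in S}\sum_{k<m}c_{jk}\,\ell^k\,\delta^{(m-1-k)}_{(t_j-t_0)/\ell}.\tag{11}$$
This is the contribution of $S$ to the $m$th derivative of $\tau\mapsto p(t_0+\ell\tau)$. Its moments satisfy
$$\mu_k(\Lambda_{S,\ell})=(L/\ell)^{k-m+1}\mu_k(\Lambda_{S,L}).\tag{12}$$
Write $|\Lambda|=\max_{k<R}|\mu_k(\Lambda)|$.

Every set $S$ below has at most $2K$ points and lies within $O(\ell)$ of $t_0$. Lemma 1 therefore applies with $Q=R$ and has two consequences.

- (i) A sequence with $|\Lambda|$ bounded has a subsequence that converges as distributions, together with all its moments.
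- (ii) If $S'\subset S$ is at distance $\gtrsim\ell$ from $S\setminus S'$, then $|\Lambda_{S',\ell}|\lesssim|\Lambda_{S,\ell}|$. To see this, test against monomials times a smooth cutoff.

*1) A Scale That Carries the Energy:* We have $\|r-\Theta_w*r\|\lesssim w^\alpha$, so $\sqrt E\lesssim\|p-\Theta_w*p\|$. Expand
$$p-\Theta_w*p=\sum_{\ell=w,\,w/2,\dots}(\Theta_{\ell/2}-\Theta_\ell)*p .$$
Link two knots when their distance is at most $2\ell$. Let $S(t_0,\ell)$ be the connected component of $t_0$.

The function $\Theta_{1/2}-\Theta$ is the $m$th derivative of a function in $C_c^\infty(-1,1)$. Hence the term at scale $\ell$ is supported within $\ell$ of the knots. By Lemma 1, it is $\lesssim|\Lambda_{S(t_0,\ell),\ell}|$ within $\ell$ of $t_0$. Therefore
$$\sqrt E\lesssim\sum_{t_0}\sum_\ell\ell^{1/2}|\Lambda_{S(t_0,\ell),\ell}| .$$

For each $t_0$, the component changes a bounded number of times. While it is constant, (12) shows that each $\ell^{1/2}|\mu_k|$ is a geometric sequence with ratio different from one. The whole sum is thus bounded by a constant times its largest term. We obtain a knot $t_0$ and a scale $\rho_0\le w$ with
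$$|\Lambda_{S(t_0,\rho_0),\rho_0}|\gtrsim\sqrt{E/\rho_0}.\tag{13}$$
The left side is bounded, so $E\lesssim\rho_0\to0$.

*2) Propagation to Coarser Scales:* Number the knots whose distance from $t_0$ tends to zero as $t_0,\dots,t_{N-1}$, by increasing distance. Then $N\le2K$. Group them by scales $\rho_0=L_1\ll L_2\ll\dots\ll L_J$. Here $S_b$ is the set of knots at distance $O(L_b)$. For $b>1$, the set $S_b\setminus S_{b-1}$ is nonempty and lies at distance $\asymp L_b$.

For $i\ge1$, put $\rho_i=L_b$ if $t_i$ first appears in $S_b$. Put $\rho_N=L_{J+1}=\infty$ and $A_b=|\Lambda_{S_b,L_b}|$.

We construct integers $d_i$ and a continuous decreasing profile
$$P(\ell)=\gamma_i\ell^{-q_i}\quad(\rho_i\le\ell\le\rho_{i+1}),\qquad\gamma_0=\sqrt E,$$
with $q_i$ as in Definition 1. We prove the following by induction on $b$, where $i=|S_b|-1$:
$$A_b\gtrsim P(L_b),\qquad|\mu_k(\Lambda_{S_b,L_b})|\gtrsim A_b\ \text{ for some }k\le q_i+m-1.\tag{14}$$
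Since $q_i+m-1<R$, relations (12) and (14) imply
$$|\Lambda_{S_b,\ell}|\gtrsim A_b(L_b/\ell)^{q_i}\gtrsim P(\ell)\quad\text{uniformly for }L_b\le\ell\le L_{b+1}.\tag{15}$$

The first part of (14) follows from (ii), using (13) if $b=1$ and (15) for $b-1$ otherwise. In particular, $P(L_b)\lesssim1$.

Let $d$ be the largest integer in $[0,m-1]$ with $P(L_b)\lesssim L_b^d$. Set $d_j=d$ for each $j\ge1$ such that $t_j$ first appears in $S_b$. This defines $P$ up to $L_{b+1}$. The degrees are nondecreasing, because $P$ decreases and $L_b$ increases.

By (i), $\Lambda_{S_b,L_b}/A_b$ tends to a nonzero distribution $v$. If $d<m-1$, then $L_b^{d+1}\ll P(L_b)\lesssim A_b$, so the terms of (11) with $k>d$ vanish in the limit. Thus, in all cases, $v=v_1^{(m-1-d)}$, where
$$v_1=\lim A_b^{-1}\sum_{t_j\in S_b}\sum_{k\le d}c_{jk}L_b^k\,\delta^{(d-k)}_{(t_j-t_0)/L_b}.$$
This limit exists by (i), since differentiation only shifts moments and multiplies them by nonzero constants. Each knot contributes at most $d+1$ to the multiplicity of $v_1$ at its limiting position, because the monic polynomials that annihilate these distributions converge.

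We claim that $v_1$ has total multiplicity at most $\lfloor q_i\rfloor+d+1$. For $b=1$, this number is $(i+1)(d+1)$, and the claim is immediate.

For $b>1$, put $i'=|S_{b-1}|-1$. The part of $v$ at zero is the limit of $\Lambda_{S_{b-1},L_b}/A_b$. For $k>q_{i'}+m-1$, Lemma 1, (12), (15), and (ii) give
$$|\mu_k(\Lambda_{S_{b-1},L_b})|\lesssim A_{b-1}\Big(\frac{L_{b-1}}{L_b}\Big)^{k-m+1}\ll A_{b-1}\Big(\frac{L_{b-1}}{L_b}\Big)^{q_{i'}}\lesssim A_b .$$
Hence $v$ has order at most $\lfloor q_{i'}\rfloor+m-1$ at zero, and $v_1$ has multiplicity at most $\lfloor q_{i'}\rfloor+d+1$ there. The new knots add at most $(i-i')(d+1)$. This proves the claim.

By Lemma 1, $v_1$ has a nonzero moment of order at most $q_i+d$. So $v$ has one of order at most $q_i+m-1$, which completes (14).

We also need lower bounds for $\rho_i$ and $\gamma_i$. By construction,
$$\gamma_{i-1}\rho_i^{-q_{i-1}}=P(\rho_i)\lesssim\rho_i^{d_i},\qquad\gamma_i=\gamma_{i-1}\rho_i^{q_i-q_{i-1}} .$$
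Starting from $\gamma_0=E^{M_0}$, induction and Definition 1 give
$$\rho_i\gtrsim E^{x_i},\qquad\gamma_i\gtrsim E^{M_i},\qquad1\le i<N.\tag{16}$$

*3) Choice of the Test:* Let $\rho_0\le\ell\ll1$. By avoiding a fixed multiplicative neighborhood of each $L_b$, we find a dyadic $\ell'\in[\ell,O(\ell)]$ and an index $b$ with these properties: $L_b\le\ell'<L_{b+1}$, the set $S_b$ lies within $\ell'$ of $t_0$, and all other knots are farther than $4\ell'$ from $t_0$.

Let $z\in\ell'\mathbb Z$ be nearest to $t_0$. Integration by parts shows that the numbers $\langle p,\psi^k_{\ell',z}\rangle$ are, up to sign, the moments of $\Lambda_{S_b,\ell'}$ about a point of $[-1/2,1/2]$. Each $\psi^k$ has $m$ vanishing moments, so $|\langle r,\psi^k_{\ell',z}\rangle|\lesssim\ell^\alpha$. By (15),
$$\max_k|\langle u,\psi^k_{\ell',z}\rangle|\ge c_1P(\ell)-C_1\ell^\alpha,\tag{17}$$
with constants independent of $\ell$. Every $t_i$ with $\rho_i\le\ell$ lies within $2\ell'$ of $z$.

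Define $\ell_*$ by $c_1P(\ell_*)=2C_1\ell_*^\alpha$. Since $E\gg w^{2\alpha}$, we have $\ell_*>\rho_0$. Since $P(\ell)\le\sqrt{E/\ell}$, we have $\ell_*\to0$. For $\rho_0\le\ell\le\ell_*$, the right side of (17) is $\gtrsim P(\ell)$.

By (3), every cascade satisfies
$$(s+d_{j+1})x_{j+1}-(s+d_j)x_j=(s-q_j)(x_{j+1}-x_j).$$
Its minimum in (2) is therefore attained at the first index with $q_j\ge s$, or at the last index if there is none before it. We distinguish two cases.

- Suppose that the first $i<N$ with $q_i\ge s$ exists and has $\rho_i\le\ell_*$. Take $\ell=\rho_i$, $n=i+1$, and the cascade $(d_1,\dots,d_i,\alpha)$. By (16), $\ell\gtrsim E^{x_i}$.
- Otherwise, take $\ell=\ell_*$, and choose $i$ with $\rho_{i-1}\le\ell<\rho_i$. Take $n=i$ and the cascade $(d_1,\dots,d_{i-1},\alpha)$, so that now $d_i=\alpha$. Since $\ell^{q_{i-1}+\alpha}\asymp\gamma_{i-1}\gtrsim E^{M_{i-1}}$, we again have $\ell\gtrsim E^{x_i}$.

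In both cases, $q_{i-1}<s$, at least $n$ knots lie within $2\ell'$ of $z$, and the chosen cascade attains its minimum at $i$. Thus $(s+d_i)x_i\le\kappa_n$, and
$$\ell^sP(\ell)\gtrsim E^{M_{i-1}}\ell^{s-q_{i-1}}=E^{(s+d_i)x_i}\Big(\frac{\ell}{E^{x_i}}\Big)^{s-q_{i-1}}\gtrsim E^{\kappa_n}\Big(\frac{\ell}{E^{x_i}}\Big)^\eta .$$
Together with (17), this gives (4) at the scale $\ell'\to0$, with $x=x_i$ and a fixed constant. ∎
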